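\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prr}{\mathrm{pr}}

\title{Local Parallel Random Walks from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many clustering and ranking algorithms need a large number of independent random walks from a few seed vertices. Kapralov, Lattanzi, Nouri and Tardos showed that $B^*$ such walks of length $\ell$, in a graph with $m$ edges, can be sampled in $O(\log\ell\log_\lambda B^*)$ massively parallel rounds and $\wt O(m\lambda\ell^4+B^*\lambda\ell)$ total space. Their proof rests on accurate estimates of the distribution of the walk at every step. We give a short proof that needs no such estimates. It compares the number of walks requested from a vertex directly with the number available there, in a single inequality from which the unknown distribution cancels. The same argument covers any set of seeds and lowers the total space to $\wt O(m\lambda\ell)+O(B^*\ell)$.
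\end{abstract}

\section{Introduction}

Random walks started at a seed vertex reveal the part of a graph around that seed. For this reason they are a basic tool in local graph partitioning~\cite{ST04,ACL06} and in personalized ranking~\cite{FR04}. When the graph is spread over many machines, one would like to sample walks of length $\ell$ in far fewer than $\ell$ rounds of communication.

In the massively parallel computation (MPC) model this is done by \emph{stitching}: the first and second halves of the walks are built simultaneously and then joined. Bahmani, Chakrabarti and Xin~\cite{BCX11} obtained dependent walks in $O(\log\ell)$ rounds in this way, and Assadi, Sun and Weinstein~\cite{ASW19} obtained independent walks in regular graphs. \L{}\k{a}cki, Mitrovi\'c, Onak and Sankowski~\cite{LMOS20} handled all undirected graphs, provided that the number of walks from each vertex is proportional to its degree.

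Independent walks cannot share a second half, so one has to decide in advance how many second halves to prepare at each vertex. This is easy for degree-proportional starts, which are stationary. For a single seed, the right numbers depend on the very distribution one is trying to sample. Kapralov, Lattanzi, Nouri and Tardos~\cite{KLNT21} resolved this by stitching repeatedly and multiplying the number of walks by a parameter $\lambda$ in each cycle. The walks of one cycle give an estimate of the distribution for the next, and most of their proof controls the accuracy of that estimate. To our knowledge, no other proof of their theorem has appeared. One may therefore ask: \emph{does the analysis need to estimate the distribution at all?}

We show that it does not. We first fix the model.

\textbf{The MPC model.} In the MPC model~\cite{KSV10,GSZ11,BKS13}, the input is distributed over machines with $S$ words of memory each. In one round every machine computes locally, and then sends and receives at most $S$ words. An algorithm for $n$-vertex graphs is \emph{fully scalable} if it works with $S=O(n^\delta)$ for any constant $\delta\in(0,1)$. As usual, a word has $O(\log n)$ bits and the total space is polynomial in $n$.\footnote{This convention lets the machines aggregate data along a tree of constant depth, as they also do in~\cite{KLNT21}.} A sampling algorithm has \emph{error} $\eps$ if its output, which may be a report of failure, is within total variation distance $\eps$ of the required distribution.

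\textbf{Our contributions.} We give a short, self-contained proof of the main theorem of~\cite{KLNT21}, in the following stronger form.

\begin{theorem}\label{thm:main}
Let $G$ be an undirected graph with $n$ vertices and $m$ edges, and let $r$ be a vertex. Let $B^*$ and $\ell$ be positive integers, let $\lambda>1$, and let $\eps\in(0,1)$. A fully scalable MPC algorithm samples $B^*$ independent random walks of length $\ell$ from $r$, with error $\eps$, in $O(\log\ell\log_\lambda B^*)$ rounds and total space
\[
O\bigl(m\lambda\ell\log^2\ell\,\log(n/\eps)+B^*\ell\bigr).
\]
\end{theorem}

The proof never uses that the walks share a starting vertex, so we carry it out directly for arbitrary starting vertices.

\begin{theorem}\label{thm:general}
For any $b\colon V\to\mathbb Z_{\ge0}$ with $\sum_v b(v)=B^*$, the bounds of Theorem~\ref{thm:main} also hold for sampling $b(v)$ random walks of length $\ell$ from every vertex $v$, with all $B^*$ walks mutually independent.
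\end{theorem}

\begin{remark}
Taking $\eps=n^{-C}$ for an arbitrarily large constant $C$ gives Theorems~1 and~2 of~\cite{KLNT21}. The bound on the rounds is the same, and the space bound $\wt O(m\lambda\ell^4+B^*\lambda\ell)$ improves to $\wt O(m\lambda\ell)+O(B^*\ell)$. The last term is the size of the output.
\end{remark}

The algorithm of~\cite{KLNT21} tests each visit count against a threshold and sets the corresponding budget by one of two rules. Its analysis treats the two cases separately, each with a Chernoff bound, to show that every budget is within a factor $1\pm O(1/\ell)$ of an ideal value. A third Chernoff bound compares the requests with the ideal values. For multiple sources, the algorithm is modified and the sources are divided into $\log B^*$ classes.

Our argument has no threshold, no case distinction, no ideal values and no division into classes. The key observation is that the supply at a vertex and the demand on it come from two independent experiments: one counts old walks arriving at the vertex, and the other counts new ones. We take an exponential moment of their scaled \emph{difference}. For the right base, the unknown mean cancels (Claim~\ref{claim:compare}). This is the only tail bound in the proof, and it applies equally to vertices that are visited often, rarely or never.

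Several ingredients are inherited. Growing the sample by a factor $\lambda$ per cycle, and forming budgets from the previous visit counts and a multiple of the degree, are ideas of~\cite{KLNT21}. The use of stationarity, and stitching with a small surplus at each level of the recursion, come from~\cite{LMOS20}. Appendix~D of~\cite{KLNT21} also mentions, without analysis, an implementation whose surplus compounds only $\log_2\ell$ times. Our contribution is the single budget rule and its analysis by direct comparison. The proof of Claim~\ref{claim:compare} is the standard exponential moment method, with the base chosen as in de Moivre's solution of the gambler's ruin problem. The only outside results needed for Theorems~\ref{thm:main} and~\ref{thm:general} are MPC sorting and prefix sums.

\textbf{Additional related works.} Short walks were stitched into long ones in the streaming model by Das Sarma, Gollapudi and Panigrahy~\cite{DGP11}, and in distributed networks by Das Sarma, Nanongkai, Pandurangan and Tetali~\cite{DNPT13}. The algorithm of~\cite{LMOS20} for PageRank in directed graphs also uses each sample of walks to prepare the next one. There it is the transition matrix that changes from one cycle to the next.

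\textbf{Notation.} The graph $G=(V,E)$ is undirected and unweighted, and $d(v)$ is the degree of $v$. Isolated vertices play no role, so we assume $d(v)\ge1$ for all $v$. Functions on $V$ are row vectors, and floors and inequalities apply coordinatewise. The transition matrix $P$ of the random walk satisfies $dP=d$. A walk $w$ is at vertex $w_k$ after $k$ steps. Logarithmic factors in asymptotic bounds are understood to be at least $1$.

For $c\colon V\to\mathbb Z_{\ge0}$, a \emph{$(c,k)$-sample} is a family of mutually independent random walks of length $k$, labeled by the pairs $(v,j)$ with $v\in V$ and $1\le j\le c(v)$, in which walk $(v,j)$ starts at $v$.

\section{MPC random walks}\label{sec:main}

This section proves Theorem~\ref{thm:general}, which asks for a $(b,\ell)$-sample. Theorem~\ref{thm:main} is the case in which $b$ is supported on $r$. We may assume that $\lambda\ge2$ is an integer, since rounding $\lambda$ up at most doubles it and does not increase $\log_\lambda B^*$. Set
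\[
T=\lfloor\log_\lambda B^*\rfloor+1,\qquad
L=\lceil\log_2(\ell+1)\rceil,\qquad
\tau=1+\frac1L,\qquad
K=\Bigl\lceil 2(L+1)^2\ln\frac{n\ell T}{\eps}\Bigr\rceil .
\]

\subsection{Overview of the algorithm}

\textbf{Stitching.} Suppose we have vectors $x_0,\dots,x_{\ell-1}$, where $x_k$ indicates, up to scale, where walks will be needed at time $k$. The call $\textsc{Stitch}(s,t,a)$ builds pieces of walks for the time interval $[s,t]$. Its \emph{budget} at $v$, the number of pieces it starts there, is $\lfloor a\,x_s(v)\rfloor$. It builds the two halves of the interval in parallel, with the multiplier $a$ raised to $\tau a$ for the second half. It then gives every first half its own continuation (Algorithm~\ref{alg:stitch}).

\textbf{Budgeting.} We run $T$ cycles, and cycle $i$ produces $b_i(v)$ walks from each vertex $v$, where
\[
b_i=\lfloor\lambda^{i-T}b\rfloor .
\]
Thus $b_T=b$, and $b_0=0$ because $\lambda^T>B^*$. In each cycle, $x_k(v)$ is $K d(v)$ plus the number of walks from the previous cycle that are at $v$ at time $k$ (Algorithm~\ref{alg:main}). The first cycle applies this rule to the empty family.

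\begin{algorithm}[H]
\caption{Stitching, given the vectors $x_0,\dots,x_{\ell-1}$}\label{alg:stitch}
\begin{algorithmic}[1]
\Procedure{Stitch}{$s,t,a$}
  \If{$t=s+1$}
    \State \Return a fresh $(\lfloor a x_s\rfloor,1)$-sample \Comment{independent random edges}
  \EndIf
  \State $h\gets\lfloor(s+t)/2\rfloor$
  \State in parallel, $F\gets\textsc{Stitch}(s,h,a)$ and $F'\gets\textsc{Stitch}(h,t,\tau a)$
  \For{each walk $w\in F$ in parallel}
    \State $z\gets$ the endpoint of $w$
    \State $j\gets$ the rank of $w$, by label, among the walks of $F$ ending at $z$
    \State join $w$ to walk $(z,j)$ of $F'$; if there is no such walk, \textbf{fail}\label{line:join}
  \EndFor
  \State \Return the joined walks, with their labels from $F$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State $W\gets\emptyset$
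\For{$i=1,\dots,T$}
  \State $x_k(v)\gets|\{w\in W: w_k=v\}|+K d(v)$ for all $v\in V$ and $0\le k<\ell$
  \State $W\gets$ the walks $(v,j)$ of $\textsc{Stitch}(0,\ell,\lambda)$ with $j\le b_i(v)$
\EndFor
\State \Return $W$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{lemma}[Correctness and complexity]\label{lem:alg}
Algorithm~\ref{alg:main} returns a $(b,\ell)$-sample with error $\eps$. It takes $O(TL)$ rounds and $O(m\lambda\ell K+B^*\ell)$ total space.
\end{lemma}

The proof rests on the following comparison, in which $X$ will count old walks and $Y$ new ones. Its bound does not depend on $\E X$.

\begin{claim}\label{claim:compare}
Let $X$ and $Y$ be independent, each a sum of independent $\{0,1\}$-valued random variables. If $\E Y\le a(\E X+\Delta)$ for some $a\ge1$ and $\Delta\ge0$, then
\[
\Pr\bigl[Y>\tau a(X+\Delta)\bigr]\le e^{-\gamma^2\Delta/2},
\qquad\text{where }\gamma=1-\frac1\tau=\frac1{L+1}.
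\]
\end{claim}

\begin{proof}
If $Z$ is a sum of independent $\{0,1\}$-valued variables with means $p_j$, and $c>0$, then
\[
\E\,c^Z=\prod_j\bigl(1+(c-1)p_j\bigr)\le e^{(c-1)\E Z}.
\]
Apply this to $X$ with $c=1/\tau=1-\gamma$. Apply it to $Y$ with $c=\tau^{1/(\tau a)}$, which is at most $1+\frac{\tau-1}{\tau a}=1+\frac\gamma a$ by Bernoulli's inequality. By independence,
\[
\E\,\tau^{Y/(\tau a)-X}\le e^{\gamma\E Y/a-\gamma\E X}\le e^{\gamma\Delta}.
\]
Markov's inequality now bounds the probability that $Y/(\tau a)-X>\Delta$ by
\[
\tau^{-\Delta}e^{\gamma\Delta}=e^{(\ln(1-\gamma)+\gamma)\Delta}\le e^{-\gamma^2\Delta/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
We analyze an \emph{ideal run}, which never fails. Whenever line~\ref{line:join} of Algorithm~\ref{alg:stitch} finds no walk $(z,j)$, the ideal run records a \emph{shortage} at $z$ and uses a fresh random walk of length $t-h$ from $z$ instead. If there is no shortage, the algorithm returns the same output as the ideal run with the same random edges. For correctness it therefore suffices to show that the ideal run returns a $(b,\ell)$-sample, and that it has a shortage with probability at most $\eps$.

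\medskip
\textbf{Distribution of the walks.} Fix a cycle and condition on the earlier cycles, which fixes the vectors $x_k$. Then
\begin{equation}\label{eq:sample}
\text{each call }\textsc{Stitch}(s,t,a)\text{ returns a }(\lfloor a x_s\rfloor,\,t-s)\text{-sample}.
\end{equation}
This is immediate for $t=s+1$. For longer intervals, $F$ and $F'$ are samples by induction, and they are independent. The assignment of continuations looks only at $F$ and never uses a walk twice. Given $F$, the continuations are therefore independent random walks from the endpoints of $F$, and~\eqref{eq:sample} follows from the Markov property.

Suppose that cycle $i$ starts with $b_{i-1}(v)$ walks from each $v$, as cycle $1$ does. Then $x_0=b_{i-1}+Kd\ge\lambda^{i-1-T}b$, so $\lfloor\lambda x_0\rfloor\ge b_i$. The cycle thus builds enough walks, and it selects among them by label alone. By induction, $W$ is a $(b_i,\ell)$-sample after cycle $i$, and the output is a $(b,\ell)$-sample.

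\medskip
\textbf{Probability of a shortage.} The arguments of the recursive calls are not random. Fix a cycle, a call $\textsc{Stitch}(s,t,a)$ with $t>s+1$, and a vertex $z$. Let $W$ be the sample with which the cycle starts, and put
\[
X=|\{w\in W:w_h=z\}|,\qquad
Y=|\{w\in F: w\text{ ends at }z\}|,\qquad
\Delta=K d(z).
\]
The family $F'$ has $\lfloor\tau a\,x_h(z)\rfloor=\lfloor\tau a(X+\Delta)\rfloor$ walks from $z$. Since $Y$ is an integer, this call has a shortage at $z$ exactly when $Y>\tau a(X+\Delta)$.

Now condition only on the positions of the walks of $W$ at time $s$. This fixes $x_s$. After time $s$ these walks continue independently, so $X$ is a sum of independent $\{0,1\}$-valued variables. By~\eqref{eq:sample}, the law of $F$ given $W$ depends only on $x_s$. Under our conditioning, $Y$ is therefore also such a sum, and it is independent of $X$. Writing $Q=P^{h-s}$ and using $dQ=d$, the conditional means satisfy
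\[
\E X=\bigl((x_s-Kd)Q\bigr)(z)=(x_sQ)(z)-\Delta,
\qquad
\E Y=(\lfloor a x_s\rfloor Q)(z)\le a\,(x_sQ)(z).
\]
Hence $\E Y\le a(\E X+\Delta)$. As $a\ge\lambda>1$ and $\Delta\ge K$, Claim~\ref{claim:compare} bounds the probability of this shortage by
\[
\exp\Bigl(-\frac{K}{2(L+1)^2}\Bigr)\le\frac{\eps}{n\ell T}.
\]
This holds for every value of the conditioned positions, and so it holds unconditionally. There are $T$ cycles, $\ell-1$ such calls in each cycle, and $n$ vertices. By the union bound, a shortage occurs with probability at most $\eps$.

\medskip
\textbf{Space and rounds.} The recursion has depth at most $L$, so every multiplier satisfies $a\le\lambda\tau^L\le e\lambda$. Every cycle starts with at most $B^*/\lambda$ walks, so $\|x_s\|_1\le B^*/\lambda+2mK$. A call on $[s,t]$ therefore returns at most $e(B^*+2m\lambda K)$ walks of length $t-s$. The lengths of the intervals at one depth add up to at most $\ell$, so the walks at that depth occupy $O(m\lambda\ell K+B^*\ell)$ words. We process the depths from the bottom up and store only two at a time. The graph and the vectors $x_k$ take another $O(m\ell)$ words.

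Computing the vectors $x_k$, processing one depth, and selecting the walks to keep each take $O(1)$ rounds by sorting; the routine details are in Appendix~\ref{app:mpc}. This gives $O(TL)$ rounds in total.
\end{proof}

Since $TL=O(\log\ell\log_\lambda B^*)$ and $K=O(\log^2\ell\,\log(n/\eps))$, Lemma~\ref{lem:alg} proves Theorems~\ref{thm:main} and~\ref{thm:general}.

\section{From random walks to PageRank}

The local clustering algorithm of~\cite{KLNT21} uses random walks to approximate the personalized PageRank vector
\[
\prr_\alpha(r)=\sum_{k\ge0}\alpha(1-\alpha)^k\,\chi_r\Bigl(\frac{I+P}{2}\Bigr)^k,
\]
where $\chi_r$ is the indicator vector of $r$. We record what the smaller space bound gives for this task. Section~\ref{sec:main} uses only two properties of the walk: $d$ is stationary, and a single step is easy to sample. Both hold for the lazy walk $(I+P)/2$, so Theorem~\ref{thm:main} applies to it as well.

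\begin{corollary}
Let $\alpha,\eta\in(0,1)$ and $\lambda>1$, and put $B^*=\lceil2\eta^{-2}\ln(2n^3)\rceil$ and $\ell=\lceil\alpha^{-1}\ln(2/\eta)\rceil$. With probability at least $1-2n^{-2}$, a fully scalable MPC algorithm approximates every coordinate of $\prr_\alpha(r)$ within $\pm\eta$. It takes $O(\log\ell\log_\lambda B^*)$ rounds and $\wt O\bigl((m\lambda+\eta^{-2})/\alpha\bigr)$ total space.
\end{corollary}

\begin{proof}
We use the standard Monte Carlo estimator~\cite{FR04}. Take $B^*$ independent lazy walks of length $\ell$ from $r$. For each one, independently choose $k\ge0$ with probability $\alpha(1-\alpha)^k$, and record its position at time $\min(k,\ell)$. Output the empirical distribution of these positions.

Truncating at $\ell$ changes the mean of each coordinate by at most $(1-\alpha)^{\ell+1}\le\eta/2$. By Hoeffding's inequality, a coordinate deviates from its mean by more than $\eta/2$ with probability at most $2e^{-B^*\eta^2/2}\le n^{-3}$. Take a union bound over the coordinates, and sample the walks by Theorem~\ref{thm:main} with $\eps=n^{-2}$.
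\end{proof}

\appendix

\section{Implementation details}\label{app:mpc}

We check that the algorithm is fully scalable, even when a neighborhood, a budget or a single walk is too large for one machine.

\begin{fact}[\cite{Goo99,GSZ11}]
Fix $\delta\in(0,1)$ and let $N$ be polynomial in $n$. With $O(n^\delta)$ words per machine and $O(N)$ total space, one can deterministically sort $N$ records of $O(1)$ words, and compute their prefix sums under an associative operation, in $O(1)$ rounds.
\end{fact}

Three standard operations follow. Each takes $O(1)$ rounds and space linear in its input and output.
\begin{itemize}
\item \emph{Counting and ranking} the records that share a key: sort by key and take prefix sums within each group.
\item \emph{Looking up} the value stored under a key: sort the requests together with the table, placing each entry just before its requests, and copy the values forward by a prefix computation.
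\item \emph{Making numbered copies} of records: prefix sums assign each record a range of output positions. Sort blank records for all positions together with the starts of the nonempty ranges, and copy forward.
\end{itemize}

First rank the edges at each vertex. This gives the degrees and a table of the $j$-th neighbor of each vertex. Store a walk as one record for each of its positions. The record holds the interval $(s,t)$ of the call, the label of the walk, the time and the vertex. Any machine can compute the multiplier of a call, and its place in the recursion, from $(s,t)$ and the parameters.

The vectors $x_k$ are obtained by counting the records of $W$ by time and vertex, and adding these counts to $\ell$ copies of $Kd$. A call with $t=s+1$ makes $\lfloor a x_s(v)\rfloor$ numbered copies of each vertex $v$. Each copy draws a uniform index in $\{1,\dots,d(v)\}$ and looks up that neighbor.

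In any other call, rank the final records of the walks of $F$ within each endpoint $z$. This gives a table that assigns to each requested pair $(z,j)$ the label of the requesting walk. One lookup checks that every requested pair occurs in $F'$. In a second lookup, each record of $F'$ learns the label of the walk that requested it and adopts that label. Unrequested records are deleted, and so are the duplicate records at time $h$.

All calls at one depth are handled together by including $(s,t)$ in the keys. At the end of cycle $i$, each record with label $(v,j)$ looks up $b_i(v)$ and is deleted if $j>b_i(v)$.

\end{document}
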